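# Testing a Binary Covariate in Gaussian Finite Mixture of Regressions: Minimax Rates and a Separation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for coefficients in finite mixture of regression models are usually justified at a fixed model, where effects of order $n^{-1/2}$ are visible. We determine what can be guaranteed uniformly when the tested covariate is binary. We consider Gaussian mixtures with bounded parameters, a fixed number of further bounded covariates satisfying an overlap condition, and mixing probabilities with distinct subset sums. If the binary covariate is active in at most $s$ components, the minimax rate for testing that it has no effect is $n^{-1/(8s-6)}$. This holds for every such vector of mixing probabilities, even when it is known. If the components are separated by a small distance $\Delta$ exceeding a large multiple of $n^{-1/(8s-6)}$, the rate becomes $n^{-1/2}\Delta^{-(2s-2)}$. For $s\ge2$ the rate therefore drops by a power of $n$ at this threshold. The lower bound rests on the existence of asymmetric normal mixtures with $s$ prescribed weights that share $4s-4$ moments with their mirror images. We also give the rates under a common variance.

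KEY WORDS: Dummy variable, Family-wise error rate, Minimax testing, Moment matching, Unequal variances.

## 1 INTRODUCTION

Finite mixture of regression (FMR) models allow a covariate to act differently in different latent subgroups. Khalili and Vidyashankar (2018) test such effects by selecting a sparse model on half of the data and computing student-type statistics on the other half. They prove asymptotic normality and control of the family-wise error rate (FWER), and they discuss the global hypothesis that a covariate has no effect in any component. Their theory holds the true model fixed. It leaves open how large an effect must be, and how far apart the subgroups must lie, before any method can be relied on to find the effect.

We answer this question for a binary covariate in a Gaussian FMR model. Treatment indicators are of this type, as is the Charles River variable selected in their Boston housing analysis. Two levels are a special case. With three or more levels, second moments identify the mean squared coefficient, whatever the number of subgroups (Hermann and Holzmann, 2023). With two levels, subgroups of equal size can exchange their means without changing the distribution of the data (Hennig, 2000). Excluding ties among the subgroup sizes removes this exact cancellation. We show that approximate cancellation of very high order always remains, and we find that order.

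The closest quantitative work concerns estimation. For $K$ normal components with a common variance and unknown weights, the minimax rate for the mixing distribution is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). With unequal variances, $4K-2$ moments determine the mixture (Kalai et al., 2010; Moitra and Valiant, 2010). Hardt and Price (2015) obtain the sharp rate $n^{-1/12}$ for two components and a lower bound $n^{-1/(6K-2)}$ in general. Manole and Ho (2020) treat two components with known weights, and Ho and Nguyen (2016) relate pointwise rates to systems of polynomial equations. For regression mixtures, Do et al. (2025) give inverse bounds whose constants depend on the true model, and Zhang et al. (2020) construct tests for two well-separated components. These results do not determine the rate in our problem, where two unknown mixtures with common weights and variances are compared.

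Our contributions are as follows. They assume bounded parameters, a fixed bounded covariate distribution with overlap, and weights with distinct subset sums.

1. If the covariate is active in at most $s$ components, the minimax testing rate is $n^{-1/(8s-6)}$. Under a common variance it is $n^{-1/(4s-2)}$. Knowing the weights improves neither rate.

2. We find the rate as a function of the separation between the components, outside a window of constant ratio. For $s\ge2$ it drops by a power of $n$ across this window. One test, which uses neither the weights nor the separation, is rate-optimal on both sides.

3. For every such vector of $s$ weights, we prove that some asymmetric normal mixture with these weights shares its first $4s-4$ moments with its mirror image. No larger number is possible.

The main novelty lies in the case of unequal variances. We borrow the counting of sign changes along the heat flow from Kalai et al. (2010) and the grouping of components by scale from Heinrich and Kahn (2018). The use of the Borsuk–Ulam theorem to match moments follows Hardt and Price (2015) and suffices for a common variance. For unequal variances we instead prove that a certain polynomial system generically has an odd number of nondegenerate real solutions.

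Section 2 sets up the problem. Section 3 presents the test and the main results, Section 4 gives examples, and Section 5 concludes. Appendix A lists the regularity conditions and Appendix B contains the proofs.

## 2 DEFINITIONS, NOTATIONS AND TERMINOLOGY

We observe $n$ independent copies of $(X,\boldsymbol Z,Y)$. Here $X\in\{0,1\}$ is the covariate of interest and $\boldsymbol Z\in\mathbb R^d$, $d\ge0$, collects the others. Write $h(y;\mu,\phi)$ for the normal density with mean $\mu$ and variance $\phi$.

**Definition 1** *The data follow a Gaussian FMR model of order $K$ if the conditional density of $Y$ is*
$$p(y\mid x,\boldsymbol z)=\sum_{j=1}^K\pi_j\,h\big(y;\ \mu_j(\boldsymbol z)+b_jx,\ \phi_j\big),\qquad \mu_j(\boldsymbol z)=\beta_{j0}+\boldsymbol z^\top\boldsymbol\beta_j. \tag{1}$$
*The common variance model adds the restriction $\phi_1=\dots=\phi_K$.*

The hypothesis of interest is
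$$H_0:\ b_1=\dots=b_K=0.$$
We say that $X$ is active in component $j$ if $b_j\ne0$. For $\theta=(a,\phi)$ and $\theta'=(a',\phi')$, put
$$\operatorname{dist}(\theta,\theta')=\max\{|a-a'|,\ |\phi-\phi'|^{1/2}\}.$$

**Definition 2** **(i)** *A vector of positive weights is admissible if different subsets of its indices have different total weights.* **(ii)** *Model (1) is $\Delta$-separated if, with probability at least $1/2$, the $K$ points $(\mu_j(\boldsymbol Z),\phi_j)$ are at pairwise distance at least $\Delta$.*

Admissibility excludes finitely many hyperplanes, and for $K=2$ it means $\pi_1\ne\pi_2$. Every model is $0$-separated. We fix a level $\alpha\in(0,1/2)$ and consider only models that satisfy (RC1)–(RC3) of Appendix A.

**Definition 3** *For $1\le s\le K$, the minimax radius $\rho_n^*(s,\Delta)$ is the infimum of the $\rho>0$ for which some test has the following two properties:*

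- *its rejection probability is at most $\alpha$ at every $\Delta$-separated model satisfying $H_0$;*
- *its rejection probability is at least $1-\alpha$ at every $\Delta$-separated model in which $X$ is active in at most $s$ components and $\max_j|b_j|\ge\rho$.*

To treat the two variance structures together, let
$$q=q(s)=\begin{cases}2s-2&\text{in the general model,}\\ s-1&\text{in the common variance model,}\end{cases}\qquad \delta_n=n^{-1/(4q+2)}.$$
Positive constants $c,C$, and those implied by $\asymp$, do not depend on $n$ or $\Delta$.

## 3 HYPOTHESIS TESTING FOR A BINARY COVARIATE

### 3.1 A moment test

Under (1),
$$E(Y^k\mid X=x,\boldsymbol Z=\boldsymbol z)=u_k(\boldsymbol z)+x\,v_k(\boldsymbol z), \tag{2}$$
where $u_k$ and $v_k$ are polynomials of degree at most $k$. Under $H_0$ every $v_k$ vanishes. The following procedure tests this by least squares. It uses a fixed integer $r\ge2q+1$, and $r=4K-3$ always suffices.

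**Algorithm 1**

**Step 1:** Let $\mathcal V_0\subset\mathcal V_1\subset\mathbb R^n$ consist of the vectors $(u(\boldsymbol Z_i))_{i\le n}$ and $(u(\boldsymbol Z_i)+X_iv(\boldsymbol Z_i))_{i\le n}$, respectively, where $u$ and $v$ are polynomials of degree at most $r$. Let $\Pi$ be the orthogonal projection onto $\mathcal V_1\cap\mathcal V_0^\perp$.

**Step 2:** Compute $W=\sum_{k=1}^r|\Pi(Y_1^k,\dots,Y_n^k)^\top|^2$, where $|\cdot|$ is the Euclidean norm.

**Step 3:** With $M$ from (RC2) and $U$ standard normal, set
$$B=\binom{d+r}{r}\sum_{k=1}^rE\big\{(d+2)M+\sqrt M\,|U|\big\}^{2k}.$$
Reject $H_0$ if the p-value $\min(1,B/W)$ is at most $\alpha$.

Under (RC1) and (RC2) this p-value is valid for every $n$, every $K$ and all weights. When several binary covariates are tested, a Bonferroni adjustment therefore controls the FWER.

**Theoretical Justification:**

Suppose that $X$ is active only in components $1,\dots,s$. Then $v_k(\boldsymbol z)=f^{(k)}(0)$, where $a_j=\mu_j(\boldsymbol z)$ and
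$$f(t)=\sum_{j=1}^s\pi_j\,e^{a_jt+\phi_jt^2/2}\,\big(e^{b_jt}-1\big). \tag{3}$$
The power of the test comes from the following inequalities.

**Proposition 1** *Let $(\pi_1,\dots,\pi_s)$ range over a compact set of admissible vectors, and let the $(a_j,b_j,\phi_j)$ range over a bounded subset of $\mathbb R^3$. Put $\rho=\max_j|b_j|$. Let $q=2s-2$, or $q=s-1$ if the $\phi_j$ are required to be equal. There are $c,c_1>0$ such that:*

*(i) $\displaystyle\max_{k\le2q+1}|f^{(k)}(0)|\ge c\rho^{2q+1}$;*

*(ii) if the points $(a_j,\phi_j)$ are at pairwise distance at least $\Delta\in(0,1]$ and $\rho\le c_1\Delta$, then $\displaystyle\max_{k\le2q+1}|f^{(k)}(0)|\ge c\rho\Delta^q$.*

Our main result shows that the resulting rates are optimal.

**Theorem 1** *Assume (RC1)–(RC3) and fix $1\le s\le K$. In either the general or the common variance model, there are constants $c_0,C_0,\Delta_0>0$ such that, for all large $n$:*

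*(i) **weak separation:** if $0\le\Delta\le c_0\delta_n$, then $\rho_n^*(s,\Delta)\asymp\delta_n$;*

*(ii) **sufficient separation:** if $C_0\delta_n\le\Delta\le\Delta_0$, then $\rho_n^*(s,\Delta)\asymp n^{-1/2}\Delta^{-q}$.*

*Algorithm 1 attains both upper bounds.*

Condition (RC3) allows a single known weight vector, so the lower bounds hold separately for each admissible vector. For $s\ge2$, the root-$n$ rate is available only when $\Delta$ stays bounded away from zero.

The two regimes do not meet when $s\ge2$: at $\Delta=C_0\delta_n$ the radius has order $\delta_n^{q+1}$. The reason is that an effect comparable to $\Delta$ can rearrange the components, and can then be harder to detect than a much smaller effect.

### 3.2 Least favourable mixtures

In our examples, changing $X$ from 0 to 1 reflects the active components about the origin. Their even moments are then unchanged. The next theorem removes as many odd moments as possible.

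**Theorem 2** *Let $(\pi_1,\dots,\pi_s)$ be any admissible vector. There are distinct points $(a_j,\phi_j)\in\mathbb R^2$, with every $a_j\ne0$, such that*
$$F(t)=\sum_{j=1}^s\pi_j\,e^{\phi_jt^2/2}\sinh(a_jt) \tag{4}$$
*has a zero of order exactly $4s-3$ at $t=0$. Under the restriction $\phi_1=\dots=\phi_s=0$, the same holds with order $2s-1$.*

Here the $\phi_j$ are increments to a baseline variance and may be negative. For small $\lambda>0$, the active components
$$N\big((2x-1)\lambda a_j,\ 1+\lambda^2\phi_j\big),\qquad j=1,\dots,s, \tag{5}$$
have effects $b_j=2\lambda a_j$, yet the first $2q$ conditional moments of $Y$ do not depend on $x$. This limits model selection as well as testing.

**Corollary 1** *Assume (RC1)–(RC3), fix $\boldsymbol\pi\in\mathcal W$, and let $0<\rho_n=o(n^{-1/(8K-6)})$. For large $n$ there are two models (1), each with weights $\boldsymbol\pi$ and $K$ distinct components, with the following properties. The first has no active covariate. The second has $\min_j|b_j|\ge\rho_n$. The total variation distance between their sample distributions tends to zero.*

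Thus no model selector is consistent along both sequences. Also, a procedure for testing regression coefficients with FWER at most $\alpha+o(1)$ along the first sequence makes any rejection along the second with probability at most $\alpha+o(1)$. This covers every choice of selector, number of splits and aggregation rule in Khalili and Vidyashankar (2018). It does not contradict their theorems, which concern a fixed model.

**Remark 1.** Admissibility cannot be dropped. Suppose that two disjoint nonempty sets $I,J$ of components have equal total weight. Give them a common variance, mean $x$ on $I$, and mean $1-x$ on $J$. Then $Y$ is independent of $X$, although the effects are $\pm1$. Hence $\rho_n^*(s,0)\ge1$ for all $n$ when $s\ge|I|+|J|$.

**Remark 2.** Suppose instead that $\boldsymbol Z$ is centred Gaussian and independent of $X$, with $\operatorname{var}(\boldsymbol Z^\top\boldsymbol\beta_j)$ bounded. Then $(X,Y)$ follows (1) with $d=0$ and larger component variances. Applying the test to $(X,Y)$ gives the rate $n^{-1/(8s-6)}$ in any dimension, with no sparsity assumption on the $\boldsymbol\beta_j$.

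## 4 EXAMPLES

**Two components.** Take $(a_1,a_2)=(\pi_2,-\pi_1)$ and $\phi_j=-a_j^2/3$ in (4). Then
$$F'(0)=F'''(0)=0,\qquad F^{(5)}(0)=-\tfrac23\pi_1\pi_2(\pi_2^4-\pi_1^4).$$
Consider the weights $(.45,.55)$ from the simulations of Khalili and Vidyashankar (2018), and let $\lambda=1$ in (5). The effects are $1.1$ and $-0.9$, each about one component standard deviation. The two conditional distributions of $Y$ have the same first four moments, and their fifth moments differ by about $0.017$.

**Rates.** Table 1 lists the order of the radius on the two sides of the threshold in Theorem 1.

Table 1: Order of $\rho_n^*(s,\Delta)$.

| $s$ | General, $\Delta\le c_0\delta_n$ | General, $\Delta=C_0\delta_n$ | Common variance, $\Delta\le c_0\delta_n$ | Common variance, $\Delta=C_0\delta_n$ |
|---|---|---|---|---|
| 1 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 2 | $n^{-1/10}$ | $n^{-3/10}$ | $n^{-1/6}$ | $n^{-1/3}$ |
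| 3 | $n^{-1/18}$ | $n^{-5/18}$ | $n^{-1/10}$ | $n^{-3/10}$ |
| 4 | $n^{-1/26}$ | $n^{-7/26}$ | $n^{-1/14}$ | $n^{-2/7}$ |

## 5 SUMMARY AND CONCLUSION

Under (RC1)–(RC3), detecting a binary covariate with an effect of size $\rho$ in up to $s$ components takes order $\rho^{-(8s-6)}$ observations in the worst case. Knowledge of the subgroup proportions does not reduce this order. A common variance or sufficient separation does reduce it when $s\ge2$, by the amounts given in Theorem 1.

Several questions remain open. Our constants come from compactness arguments and are not explicit, and we have not located the transition within the window $c_0\delta_n<\Delta<C_0\delta_n$. Algorithm 1 is calibrated conservatively and is meant to establish rates. For hypotheses about a single component, Corollary 1 gives a lower bound, but we do not prove a matching upper bound.

## APPENDIX A: REGULARITY CONDITIONS

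**(RC1)** $(X,\boldsymbol Z)$ has a fixed distribution on $\{0,1\}\times[-1,1]^d$, and $\kappa\le P(X=1\mid\boldsymbol Z)\le1-\kappa$ for some $\kappa>0$.

**(RC2)** For a known $M\ge2$, all intercepts and regression coefficients lie in $[-M,M]$, and all variances lie in $[1/M,M]$.

**(RC3)** $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ lies in a fixed nonempty compact set $\mathcal W$ of admissible probability vectors.

(RC1) is the overlap condition, which prevents $X$ from being determined by the other covariates. (RC2) bounds the moments of $Y$. In (RC3), a one-point set $\mathcal W$ corresponds to known weights.

## APPENDIX B: PROOFS

For $\theta=(a,\phi)\in\mathbb R^2$, let $e_\theta(t)=\exp(at+\phi t^2/2)$. For an entire function $f$, let $\|f\|=\max_{|t|\le1}|f(t)|$, and let $\operatorname{ord}f$ be the order of its zero at the origin. Limits of entire functions are locally uniform. We suppress the indices of sequences and pass to subsequences freely.

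A *pair* is a function $w(e_{(a',\phi)}-e_{(a,\phi)})$ with $w\in\mathbb R$. It is *symmetric* if $a'=-a$. A *dipole* is a function $w\,t\,e_{(0,\phi)}(t)$.

Comparison of growth as $t\to+\infty$ shows that $\sum_\theta P_\theta e_\theta$, with distinct $\theta$ and polynomials $P_\theta$, vanishes only if every $P_\theta$ does. This gives the following fact:
$$\text{for admissible weights, the function (3) vanishes identically only if all } b_j=0. \tag{6}$$
Indeed, if it vanishes, then for each $\theta$ the sets $\{j:(a_j,\phi_j)=\theta\}$ and $\{j:(a_j+b_j,\phi_j)=\theta\}$ have the same weight, so they coincide.

We begin with three lemmas.

**Lemma 1** *Let $f\not\equiv0$. In (i) and (ii), the parameters $(a,a',\phi)$ are assumed to be bounded.*

*(i) If $f$ is a limit of sums of $s$ pairs, then $\operatorname{ord}f\le4s-3$. If the pairs in each sum share one value of $\phi$, then $\operatorname{ord}f\le2s-1$.*

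*(ii) If $f$ is a limit of sums of $p$ symmetric pairs and $L$ dipoles, then $\operatorname{ord}f\le4p+2L-1$.*

*(iii) If $f=\sum_iP_ie_{\theta_i}$, with distinct $\theta_i$ and real polynomials of degrees at most $k_i$, then $\operatorname{ord}f\le\sum_i(k_i+2)-2$. If the $\theta_i$ share one value of $\phi$, then $\operatorname{ord}f\le\sum_i(k_i+1)-1$.*

**Proof of Lemma 1.** Choose $v$ so that all $\phi+v>0$. Then
$$e^{vt^2/2}P(t)e_{(a,\phi)}(t)=\int e^{ty}\,P(-\partial_y)h(y;a,\phi+v)\,dy.$$
Thus each finite sum in the lemma, multiplied by $e^{vt^2/2}$, is the transform of a smooth function $D$.

**Step 1: (Sign changes).** We show that, for every such $v$, the number of sign changes of $D$ satisfies the stated bound. We use two facts. An upper bound on the number of sign changes is preserved by pointwise limits. Also, convolving a bounded piecewise continuous function with a normal density does not increase its number of sign changes (Karlin, 1968, Chapter 5).

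For the bounds with unrestricted $\phi$, the first fact lets us assume that different terms have different $\phi$. Here a term is a pair, a dipole or one $P_ie_{\theta_i}$. Add the terms in decreasing order of $\phi$. When a term with parameter $\phi$ is added, the new $D$ is the convolution of $E+T$ with $h(\cdot\,;0,\phi+v)$. Here $E$ is the smooth function that represents the earlier terms when $v=-\phi$. The distribution $T$ is a sum of two point masses, a multiple of $\delta_0'$, or $P_i(-\partial_y)\delta_a$.

To approximate a distribution of order at most $k$ supported at $a$, overwrite $E$ on $[a-\epsilon,a+\epsilon]$ with the polynomial of degree at most $k$ that has the same moments of orders $0,\dots,k$ as that distribution. This polynomial is $O(\epsilon^{-k-1})$ on the interval. By Taylor's formula, the error after convolution is $O(\epsilon)$. Overwriting adds at most $k+2$ sign changes. Hence a pair adds at most 4, and $P_ie_{\theta_i}$ adds at most $k_i+2$.

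In (ii), $E$ is odd, and a dipole is approximated by overwriting $E$ on $[-\epsilon,\epsilon]$ with a multiple of $y$. This adds at most one sign change on each half-line.

For the first term, $E=0$, and the count is at most 1 for a pair or dipole and at most $k_i$ for $P_ie_{\theta_i}$. Summing gives the three bounds with unrestricted $\phi$.

When all $\phi$ are equal, insert all the polynomial pieces at once on disjoint intervals. This gives at most $2s-1$ sign changes in (i), and at most $\sum_i(k_i+1)-1$ in (iii).

**Step 2: (Order of the limit).** Let $f_m\to f$, where $g_m=e^{vt^2/2}f_m$ is the transform of a function $D_m$ with at most $r$ sign changes. There is a polynomial $Q_m$ of degree at most $r$, with coefficient vector of norm one, such that $Q_mD_m\ge0$. We may assume that $Q_m\to Q\ne0$. Then
$$\int y^kQ_mD_m\,dy\ \longrightarrow\ \nu_k:=\big(\partial_t^kQ(\partial_t)g\big)(0),\qquad g=e^{vt^2/2}f.$$
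The Cauchy–Schwarz inequality gives $\nu_k^2\le\nu_0\nu_{2k}$. If $\operatorname{ord}f>r$, then $\nu_0=0$, so all $\nu_k=0$. Thus $Q(\partial_t)g=0$ with zero initial conditions, which forces $g\equiv0$. This is a contradiction. ■

**Lemma 2** *Consider a sequence $f(t)=e_\theta(t)g(\epsilon t)$, where $\theta\to\theta_*$, $0<\epsilon\le C$, and $g/\|g\|$ tends to an entire function with a zero of order $k\ge0$ at the origin. Then eventually $\|f\|\ge c\epsilon^k\|g\|$. If $\epsilon\to0$, then along a subsequence $f/\|f\|\to Pe_{\theta_*}$, where $P$ is a polynomial of degree at most $k$.*

**Proof of Lemma 2.** The Taylor coefficients $\gamma_i$ of $g/\|g\|$ satisfy $|\gamma_i|\le1$, and eventually $|\gamma_k|\ge c$. Cauchy's inequality gives the first claim.

Put $w=\max_{i\le k}|\gamma_i|\epsilon^i\ge c\epsilon^k$. If $\epsilon\to0$, then $\sum_{i>k}\gamma_i\epsilon^it^i=O(\epsilon^{k+1})$ on compact sets. Hence $g(\epsilon t)/(w\|g\|)$ tends, along a subsequence, to a nonzero polynomial of degree at most $k$. ■

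**Lemma 3** *Consider a sequence of nonzero functions $f=\sum_{i=1}^Nw_ie_{\theta_i}$, with $N$ fixed, real $w_i$ and convergent $\theta_i$. For each limit point $\theta$, let $f_\theta$ be the sum of the terms with $\theta_i\to\theta$. Along a subsequence,*
$$f_\theta/\|f\|\to P_\theta e_\theta\qquad\text{for every }\theta,$$
*where the $P_\theta$ are real polynomials, not all zero. If $f_\theta$ is a sum of $s_\theta$ pairs, then $\deg P_\theta\le4s_\theta-3$.*

**Proof of Lemma 3.** We use induction on $N$, the case $N=1$ being clear.

Suppose first that there are at least two limit points. The induction hypothesis applies to each nonzero $f_\theta$. With $w=\max_\theta\|f_\theta\|$, each $f_\theta/w$ therefore tends to a polynomial multiple of $e_\theta$, and at least one of these limits is nonzero. By linear independence their sum is nonzero. Thus $\|f\|/w$ has a positive limit, and the claim follows.

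Suppose next that there is one limit point. Let $\epsilon=\max_i\operatorname{dist}(\theta_i,\theta_1)\to0$. The case $\epsilon=0$ is immediate. Otherwise write $f(t)=e_{\theta_1}(t)g(\epsilon t)$. The parameters of $g$ are $((a_i-a_1)/\epsilon,(\phi_i-\phi_1)/\epsilon^2)$. Along a subsequence they converge and have at least two limit points. By the first case, $g/\|g\|$ converges, and Lemma 2 gives the claim.

If $f$ in the last paragraph is a sum of $s$ pairs, so is $g$. Lemmas 1(i) and 2 then bound the degree by $4s-3$. Applying this to each $f_\theta$ proves the last assertion. ■

**Proof of Proposition 1.** Write $r=2q+1$ and $\theta_j=(a_j,\phi_j)$. We have
$$\|f\|\le C\max_{k\le r}|f^{(k)}(0)|.$$
Otherwise Lemma 3 would give a nonzero limit of $f/\|f\|$ with $\operatorname{ord}>r$, contrary to Lemma 1(i). It is therefore enough to bound $\|f\|$ from below.

**(i)** We use induction on $s$. Suppose that $\|f\|/\rho^r\to0$ along a sequence with $\rho>0$. Put
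$$\epsilon=\max\{\rho,\ \max_j\operatorname{dist}(\theta_j,\theta_1)\},\qquad f(t)=e_{\theta_1}(t)g(\epsilon t).$$
The function $g$ has the form (3), with bounded parameters and largest effect $\rho'=\rho/\epsilon$. We may assume that its parameters and weights converge. Lemmas 3, 1(i) and 2 give $\|f\|\ge c\epsilon^r\|g\|$. Hence $\|g\|/(\rho')^r\to0$.

If $\rho'$ has a positive limit, then $g$ has a nonzero limit by (6), a contradiction. This covers $s=1$, where $\rho'=1$.

If $\rho'\to0$, the rescaled $\theta_j$ have at least two limit points, and the two ends of each pair have the same limit. Let $g_\theta$ be the group that contains the largest effect. It has fewer than $s$ pairs, so $\|g_\theta\|\ge c(\rho')^r$ by the induction hypothesis. Lemma 3 gives $\|g_\theta\|\le C\|g\|$, again a contradiction.

**(ii)** It suffices to consider sequences with $\rho>0$, $\rho/\Delta\to0$ and convergent parameters. We prove by induction on $s$ that, along a subsequence,
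$$\|f\|\ge c\rho\Delta^{q(s)},\qquad \frac f{\|f\|}\to t\sum_\theta R_\theta e_\theta,\qquad \deg R_\theta\le q(s_\theta), \tag{7}$$
where $s_\theta$ is the number of $\theta_j$ that tend to $\theta$. By Lemma 1(iii), a limit of this form has $\operatorname{ord}\le q(s)+1$.

For $s=1$, (7) follows from $e^{b_1t}-1\sim b_1t$. If there are at least two limit points, (7) follows from Lemma 3 and the induction hypothesis applied to each nonzero group, since $\Delta\le1$.

Suppose that $s\ge2$ and there is one limit point. Let $\epsilon=\max_j\operatorname{dist}(\theta_j,\theta_1)\ge\Delta$, and write $f(t)=e_{\theta_1}(t)g(\epsilon t)$. The case just treated applies to $g$, with $\rho/\epsilon$ and $\Delta/\epsilon$ in place of $\rho$ and $\Delta$. Lemma 2 gives
$$\|f\|\ge c\,\epsilon^{q+1}\,\frac\rho\epsilon\Big(\frac\Delta\epsilon\Big)^q=c\rho\Delta^q.$$
It also gives $f/\|f\|\to Pe_\theta$ with $\deg P\le q+1$. Finally, $P(0)=0$ because $f(0)=0$. This proves (7). ■

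The proof of Theorem 2 needs one more lemma, which restricts how solutions can degenerate.

**Lemma 4** *Consider a sequence of nonzero functions (4), with arbitrary positive weights and convergent $(a_j,\phi_j)$. Suppose that at most one $a_j$ has a nonzero limit. Suppose also that, among the indices with $a_j\to0$, the $\phi_j$ have at least two distinct limits. Then every limit $G$ of $F/\|F\|$ has $\operatorname{ord}G\le4s-5$.*

**Proof of Lemma 4.** Let $p\in\{0,1\}$ be the number of nonzero limits of the $a_j$. Group the other indices by the limit of $\phi_j$. This gives $m\ge2$ groups, with sizes $s_i$ and limits $\psi_i$.

By Lemma 3 and oddness, $G$ is the sum of $p$ symmetric pairs and of functions
$$tR_i(t^2)e^{\psi_it^2/2},\qquad \deg R_i\le2s_i-2.$$
Taking finite differences in $\psi_i$ shows that the $i$th function is a limit of sums of $2s_i-1$ dipoles. Lemma 1(ii), with $L=2(s-p)-m$, gives $\operatorname{ord}G\le4s-2m-1\le4s-5$. ■

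**Proof of Theorem 2.** Suppose that the weights are admissible and $\boldsymbol a=(a_1,\dots,a_s)\ne0$. Then $F\not\equiv0$ by (6). If also $\operatorname{ord}F\ge4s-3$, Lemma 1(i) shows that equality holds and that $F$ is not a sum of fewer than $s$ pairs. Hence all $a_j\ne0$ and the points $(a_j,\phi_j)$ are distinct. The same argument applies with $2s-1$ when all $\phi_j=0$.

For the second assertion and $s\ge2$, consider the continuous odd map
$$\boldsymbol a\mapsto\Big(\sum_j\pi_ja_j^{2i-1}\Big)_{i=1}^{s-1}$$
from the unit sphere of $\mathbb R^s$ to $\mathbb R^{s-1}$. It has a zero by the Borsuk–Ulam theorem, which proves that assertion. The case $s=1$ is trivial.

We turn to the first assertion. Rescaling $t$, or adding a constant to all $\phi_j$, does not change $\operatorname{ord}F$. We therefore normalize $a_s=1$ and $\phi_1=0$, and consider
$$F^{(k)}(0)=0,\qquad k=1,3,\dots,4s-5. \tag{8}$$
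These are $2s-2$ polynomial equations in the $2s-2$ unknowns $(a_1,\dots,a_{s-1},\phi_2,\dots,\phi_s)$. We must show that they have a real solution. The weights need not sum to one.

Call a solution *nondegenerate* if its Jacobian is nonsingular. Call an admissible vector *regular* if (8) has a finite, odd number of real solutions, all nondegenerate. Say that parameters with $\phi_1=0$ have *unit size* if $\max_j\max(|a_j|,|\phi_j|^{1/2})=1$.

**Step 1: (Compactness).** We first establish the following statement.

$(*)$ Suppose that the weights tend to an admissible vector, the parameters have unit size and converge, and $F^{(k)}(0)/\|F\|\to0$ for all $k<4s-3$. Then all the limits of the $a_j$ are nonzero. After rescaling to $a_s=1$, the limiting parameters solve (8).

Indeed, if $\boldsymbol a\to0$, unit size forces the $\phi_j$ to have two distinct limits, contrary to Lemmas 3 and 4. Thus the limit of $\boldsymbol a$ is nonzero, and the first paragraph of the proof applies.

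In particular, if admissible weights tend to an admissible vector, any corresponding real solutions of (8) have a subsequence that converges to a real solution. Together with the implicit function theorem, this shows that the regular vectors form an open set.

**Step 2: (A regular vector exists).** For $s=1$ there are no equations or unknowns, and we count one solution. Let $s\ge2$, fix a regular $(\pi_1,\dots,\pi_{s-1})$, and put
$$r=4s-7,\qquad \pi_s=\epsilon^r.$$
The extended vector is admissible for small $\epsilon>0$. We show that it is also regular.

Every real solution has $a_{s-1}\ne0$. Write $a_{s-1}=\epsilon\eta$ and $\phi_s=\psi$. Let $\xi$ denote the first $s-1$ components after rescaling to $a_{s-1}=1$. Then $(\xi,\eta,\psi)$ are smooth coordinates on $\{a_{s-1}\ne0\}$.

Let $m_k(\xi)$ be the $k$th derivative at zero of the function (4) with these $s-1$ rescaled components. Let $H_k(\psi)$ be the $k$th derivative at zero of $e^{\psi t^2/2}\sinh t$. After division by powers of $\epsilon$, system (8) becomes
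$$\begin{aligned}\eta^km_k(\xi)+\epsilon^{r-k}H_k(\psi)&=0,\qquad k=1,3,\dots,r,\\ \epsilon^2\eta^{r+2}m_{r+2}(\xi)+H_{r+2}(\psi)&=0.\end{aligned} \tag{9}$$
At $\epsilon=0$, with $\eta\ne0$, this reduces to
$$m_k(\xi)=0\ \ (k<r),\qquad H_{r+2}(\psi)=0,\qquad \eta^rm_r(\xi)=-H_r(\psi). \tag{10}$$

The first group in (10) is system (8) for $s-1$ components. It has an odd number $N$ of real solutions. Each is nondegenerate and has $m_r(\xi)\ne0$.

For odd $k$, the polynomial $H_k$ has degree $(k-1)/2$, and
$$H_k(-x^{-2})=x^{-k}\mathrm{He}_k(x),$$
where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. Since the zeros of $\mathrm{He}_k$ are real and simple, $H_{r+2}$ has $(r+1)/2=2s-3$ simple real roots. None is a root of $H_r$. Otherwise the recurrence $\mathrm{He}_{r+2}=x\mathrm{He}_{r+1}-(r+1)\mathrm{He}_r$ would give two consecutive Hermite polynomials a common zero.

As $r$ is odd, the last equation in (10) determines one real $\eta\ne0$. Thus (10) has exactly $(2s-3)N$ real solutions. At each, the Jacobian of (9) in $(\xi,\psi,\eta)$ is block triangular and nonsingular. By the implicit function theorem, each continues to a locally unique nondegenerate solution for small $\epsilon$.

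It remains to exclude other real solutions. Take any sequence of real solutions with $\epsilon\to0$. By local uniqueness, it is enough to show that a subsequence of $(\xi,\eta,\psi)$ tends to a solution of (10).

Temporarily rescale the parameters to unit size, and assume that they converge. Since $\pi_s\to0$, the limit of $F$ is a sum of $s-1$ pairs whose derivatives of order below $4s-3$ vanish at zero. By Lemma 1(i) it vanishes identically. By (6), $a_j\to0$ for all $j<s$. Lemma 4 and unit size now show that $a_s$ has a nonzero limit. A second application of Lemma 4 shows that $\phi_1,\dots,\phi_{s-1}$ have a single limit, which is zero.

Return to the normalization $a_s=1$. Then $\psi$ converges to some $\psi_*$, and
$$\ell:=\max_{j<s}\max(|a_j|,|\phi_j|^{1/2})\to0.$$
By Lemma 3, $F/\|F\|$ tends to a nonzero function
$$P(t)+w\,e^{\psi_*t^2/2}\sinh t,\qquad \deg P\le r,$$
which vanishes to order at least $r+4$ at zero. Hence $w\ne0$ and $H_{r+2}(\psi_*)=0$. It follows that $H_r(\psi_*)\ne0$.

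Write the sum of the first $s-1$ terms of $F$ as $g(\ell t)$, so that the parameters of $g$ have unit size. System (8) gives $\ell^kg^{(k)}(0)=-\pi_sH_k(\psi)$ for $k\le r$. Therefore, for $k<r$,
$$\frac{|g^{(k)}(0)|}{\|g\|}\le r!\,\frac{|g^{(k)}(0)|}{|g^{(r)}(0)|}=r!\,\ell^{\,r-k}\,\frac{|H_k(\psi)|}{|H_r(\psi)|}\longrightarrow0.$$
By $(*)$ for $s-1$ components, $\xi$ tends to a solution $\xi_*$ of the first group in (10). The equation $k=r$ in (9) then gives $\eta^r\to-H_r(\psi_*)/m_r(\xi_*)$, as required.

For small $\epsilon$, system (8) thus has exactly $(2s-3)N$ real solutions, all nondegenerate. This number is odd, which completes the induction.

**Step 3: (All admissible vectors).** For complex weights $\boldsymbol\pi$, let $N(\boldsymbol\pi)$ be the number of nondegenerate complex solutions of (8). By Bézout's inequality, it is at most the product of the degrees of the equations. By quantifier elimination over $\mathbb C$, each level set of $N$ is a finite Boolean combination of algebraic sets (see Basu et al., 2006, for both facts).

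These finitely many level sets cover $\mathbb C^s$. One of them therefore contains $\{\boldsymbol\pi:Q(\boldsymbol\pi)\ne0\}$ for some nonzero polynomial $Q$. The real vectors with $Q\ne0$ are dense in $\mathbb R^s$.

For real weights, the nonreal nondegenerate solutions occur in conjugate pairs. By Steps 1 and 2, some regular vector has $Q\ne0$, so the constant value of $N$ on $\{Q\ne0\}$ is odd. Consequently, (8) has a real solution for every real $\boldsymbol\pi$ with $Q(\boldsymbol\pi)\ne0$. Every admissible vector is a limit of admissible vectors of this kind, and Step 1 gives a real solution for it. ■

**Proof of Theorem 1.** We prove the upper and lower bounds in turn.

**Step 1: (Upper bounds).** Let $r$ be as in Algorithm 1. Write $(Y_1^k,\dots,Y_n^k)^\top=\boldsymbol m_k+\boldsymbol\varepsilon_k$, where $\boldsymbol m_k$ is the conditional mean given all covariates. Conditionally, the entries of $\boldsymbol\varepsilon_k$ are independent and centred. Since $\Pi$ has rank at most $\binom{d+r}r$,
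$$E\sum_{k=1}^r|\Pi\boldsymbol\varepsilon_k|^2\le B. \tag{11}$$
Under $H_0$ we have $\Pi\boldsymbol m_k=0$. Markov's inequality then shows that the p-value is valid.

Consider the finite-dimensional space of functions $u(\boldsymbol z)+xv(\boldsymbol z)$ used in Algorithm 1. Apply the law of large numbers to its Gram matrix, after identifying functions that agree almost surely. For large $n$, with probability at least $1-\alpha/2$, every function in this space has empirical second moment at least half its population second moment. This event depends only on the covariates. On it, (2) and (RC1) give
$$\sum_k|\Pi\boldsymbol m_k|^2\ge\frac n2\sum_k\min_uE\{Xv_k(\boldsymbol Z)-u(\boldsymbol Z)\}^2\ge\frac{n\kappa(1-\kappa)}2\sum_kEv_k(\boldsymbol Z)^2.$$
By (11), Markov's inequality and the triangle inequality, the power is at least $1-\alpha$ once $n\sum_kEv_k(\boldsymbol Z)^2$ exceeds a sufficiently large constant.

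Let $\rho=\max_j|b_j|$. Apply Proposition 1 to $s$ components that include all the active ones. Part (i) gives $\sum_kEv_k^2\ge c\rho^{4q+2}$, which proves the upper bound in (i).

If the model is $\Delta$-separated, both parts of Proposition 1 are available on a set of $\boldsymbol z$ of probability at least $1/2$. Use part (ii) when $\rho\le c_1\Delta$ and part (i) otherwise. This gives
$$\sum_kEv_k(\boldsymbol Z)^2\ge c\min\{\rho^2\Delta^{2q},\ \Delta^{4q+2}\}.$$
The upper bound in (ii) follows on taking $C_0\ge1$ large enough.

**Step 2: (Reduction to two models).** Fix $\boldsymbol\pi\in\mathcal W$ and set all $\boldsymbol\beta_j=0$. For $j>s$, take mean $j/K$, variance 1 and $b_j=0$. The first $s$ components will have means in $[-1/K,1/K]$ and variances in $[0.9,1.1]$. In this range, each fixed derivative of $h(y;\mu,\phi)$ with respect to $(\mu,\phi)$ is bounded by $Ce^{-0.4y^2}$, and $h(y;\mu,\phi)\ge ce^{-0.6y^2}$.

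Let $p_x$ be the density of $Y$ given $X=x$ under an alternative. Compare it with the null model obtained by setting all $b_j=0$, which has density $p_0$ at both levels. If
$$|p_1(y)-p_0(y)|\le\omega e^{-0.4y^2}\quad\text{for all }y, \tag{12}$$
then $\int(p_1-p_0)^2/p_0\le C\omega^2$. The $\chi^2$ divergence between the two sample distributions is therefore at most $e^{Cn\omega^2}-1$. When $n\omega^2$ is below a small constant, their total variation distance is less than $1-2\alpha$. No test then meets both requirements of Definition 3 at these two models.

**Step 3: (Weak separation).** Use the components (5), with the parameters from the appropriate part of Theorem 2. Then
$$\int e^{ty}\{p_1(y)-p_0(y)\}\,dy=2e^{t^2/2}F(\lambda t).$$
By uniqueness of the transform, the derivatives of $p_1-p_0$ with respect to $\lambda$ of orders $0,\dots,2q$ vanish at $\lambda=0$. Taylor's formula gives (12) with $\omega=C\lambda^{2q+1}$.

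All $s$ effects have order $\lambda$. Since the points $(a_j,\phi_j)$ are distinct, both models are $c\lambda$-separated. Taking $\lambda$ to be a small multiple of $\delta_n$ proves the lower bound in (i), for a suitable $c_0$.

**Step 4: (Sufficient separation).** For $j\le s$, set $(\beta_{j0},\phi_j)=(0,1+j\Delta^2)$ in the general model, and $(\beta_{j0},\phi_j)=(j\Delta,1)$ in the common variance model. Take
$$b_j=\frac\lambda{\pi_j}(-1)^j\binom{s-1}{j-1},\qquad \lambda=c_2n^{-1/2}\Delta^{-q},\quad 0<c_2\le1.$$
Since $\Delta\ge\delta_n$, we have $\lambda\le\Delta^{q+1}$. For small enough $\Delta_0$, both models satisfy the restrictions of Step 2 and are $\Delta$-separated.

The term of $p_1-p_0$ that is linear in $\lambda$ is a finite difference of order $s-1$ of $\partial_\mu h$. Its step is $\Delta^2$ in the variance, or $\Delta$ in the mean. Thus (12) holds with
$$\omega=C(\lambda\Delta^q+\lambda^2)\le2Cc_2n^{-1/2}.$$
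Choosing $c_2$ small proves the lower bound in (ii). ■

**Proof of Corollary 1.** Use Steps 2 and 3 of the preceding proof in the general model, with $s=K$ and $\lambda=\rho_n/(2\min_j|a_j|)$. Then $n\omega^2\le Cn\lambda^{8K-6}\to0$. ■

## References

Basu, S., R. Pollack, and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry* (2nd ed.). Springer.

Do, D., L. Do, and X. Nguyen (2025). Strong identifiability and parameter learning in regression with heterogeneous response. *Electronic Journal of Statistics 19*, 131–203.

Hardt, M. and E. Price (2015). Tight bounds for learning a mixture of two Gaussians. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pp. 753–760.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics 46*, 2844–2870.

Hennig, C. (2000). Identifiability of models for clusterwise linear regression. *Journal of Classification 17*, 273–296.

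Hermann, P. and H. Holzmann (2023). Bounded support in linear random coefficient models: Identification and variable selection. *arXiv:2107.03245*.

Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *The Annals of Statistics 44*, 2726–2755.

Kalai, A. T., A. Moitra, and G. Valiant (2010). Efficiently learning mixtures of two Gaussians. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pp. 553–562.

Karlin, S. (1968). *Total Positivity, Volume I*. Stanford University Press.

Khalili, A. and A. N. Vidyashankar (2018). Hypothesis testing in finite mixture of regressions: Sparsity and model selection uncertainty. Manuscript dated May 8, 2018.

Manole, T. and N. Ho (2020). Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. *arXiv:2006.00704*.

Moitra, A. and G. Valiant (2010). Settling the polynomial learnability of mixtures of Gaussians. In *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, pp. 93–102.

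Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics 48*, 1981–2007.

Zhang, L., R. Ma, T. T. Cai, and H. Li (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. *arXiv:2011.03598*.
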